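# Ergodicity of Ensemble Kalman Sampling for Asymptotically Affine Models With Large Nonlinearity and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman methods are used to calibrate models that are nonlinear, noisy and hard to differentiate. The ensemble Kalman sampler (EKS) is meant to be run to equilibrium, but for nonlinear models it has not been known whether a finite ensemble has a nondegenerate equilibrium. We study this question in continuous time, with $N\ge d+2$ particles in dimension $d$. The forward map is continuous and differs from an affine map by a perturbation that decays sufficiently fast at infinity. The squared size of the perturbation, in units of the observational noise, is at most $\kappa$, which may be arbitrarily large.

If $N\ge\kappa+2d$, the EKS is geometrically ergodic. If $d\ge2$ and $N<\kappa-d+4$, there is a smooth map in this class for which it has no nondegenerate invariant probability measure.

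For $N\ge\kappa+2d$ we also treat fluctuations of lengthscale $\epsilon$, cut off outside a bounded set. The relaxation time is bounded independently of $\epsilon$ for periodic fluctuations, and by a power of $1+|\log\epsilon|$ for stationary, bounded, Lipschitz random fluctuations with finite range of dependence. In both cases inverse moments of the ensemble covariance, up to an explicit order, are bounded uniformly in time and in $\epsilon$. Averaging holds in total variation, uniformly in time. A reflected variant of the sampler removes the finite-ensemble bias caused by the fluctuations.

## 1. Introduction

This paper concerns the long-time behaviour of derivative-free ensemble Kalman sampling for nonlinear and noisy forward models. Its message is that, for models which are affine at infinity, the ensemble size that guarantees stability is set by the amplitude of the nonlinearity and the noise. It does not depend on how rapidly they vary. Subsection 1.1 describes the problem, Subsection 1.2 reviews earlier work, and Subsection 1.3 summarizes the results.

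### 1.1. The Setting

An unknown $x\in\mathbb R^d$ with prior $\mathcal N(m,\Sigma)$ is observed through data $y\in\mathbb R^K$, equal to $G(x)$ plus $\mathcal N(0,\Gamma)$ noise. Both covariances are positive definite. We write $|\cdot|$ for Euclidean and Frobenius norms, and $|v|_\Gamma=|\Gamma^{-1/2}v|$.

The EKS [9], with the finite-ensemble correction of [10], is the system

$$
\begin{aligned}
dX^i={}&-\frac1N\sum_{k=1}^N\big\langle G(X^k),G(X^i)-y\big\rangle_\Gamma\,(X^k-\bar X)\,dt-C\Sigma^{-1}(X^i-m)\,dt\\
&+\frac{d+1}N(X^i-\bar X)\,dt+\sqrt{2C}\,dW^i,\qquad i=1,\dots,N.
\end{aligned}\tag{1.1}
$$

Here $\bar X$ is the ensemble mean, $C=\frac1N\sum_k(X^k-\bar X)\otimes(X^k-\bar X)$, and the $W^i$ are independent Brownian motions. The system is also known as gradient-free ALDI.

We assume throughout that $N\ge d+2$. We regard $X$ as an $N\times d$ matrix with rows $X^i$, taking values in
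$$\Omega=\{X:\ C(X)\text{ is positive definite}\}.$$
An ensemble contained in a hyperplane never leaves it. The main difficulty is therefore to keep $\lambda_{\min}(C_t)$ away from zero.

**Definition 1.1.** A continuous map $G$ belongs to $\mathcal G(\kappa)$ if there is an affine map $G_{\rm aff}(x)=Ax+b_0$ such that $g=\Gamma^{-1/2}(G-G_{\rm aff})$ satisfies
$$
\sup_x|g(x)|^2\le\kappa,\qquad \lim_{|x|\to\infty}(1+|Ax|)\,|g(x)|=0. \tag{1.2}
$$

No derivative, convexity or smallness is required. Any continuous map can be brought into such a class by multiplying $G-G_{\rm aff}$ by a compactly supported cutoff $\chi$. This leaves (1.1) unchanged until a particle exits $\{\chi=1\}$.

Our motivation comes from Dunbar, Duncan, Stuart and Wolfram [7]. They consider a model $G_0$ that is accessible only through $G_\epsilon(x)=G_0(x)+G_1(x/\epsilon)$. From experiments and a formal expansion of the mean field equation, they conclude that the EKS ignores $G_1$ and relaxes in a time independent of $\epsilon$. They identify quantitative, time-uniform lower bounds on the ensemble covariance as the obstacle to a proof, and leave such bounds open. We prove these bounds for the EKS, under (1.2) and with enough particles.

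### 1.2. Literature Review

For affine $G$, the EKS coincides with the ensemble Langevin sampler, which uses gradients. In this case convergence of the mean field equation is studied in [4, 9], and the mean field limit in [6].

For the gradient-based sampler with non-quadratic potentials, Garbuno-Inigo, Nüsken and Reich [10] proved ergodicity when $N\ge d+2$. Tan and Chen [16] recently proved geometric ergodicity for potentials with bounded Hessian that are strongly convex outside a ball. Theirs is the closest result to ours, and our weight function (3.2) has the form they introduced. Their proof is a pointwise inequality for the generator. It uses the fact that the drift is $C$ times a gradient, which fails for (1.1). We know of no earlier ergodicity theorem for (1.1) with nonlinear $G$.

Ergodicity of ensemble Kalman filters [17] rests on additive model noise, which (1.1) lacks. The derivative-free multiscale sampler of [13] has been analyzed uniformly in time by Della Noce and Vaes [5], on the torus and again with additive noise. The effect of roughness on Metropolis algorithms is studied in [14].

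Our proof uses several established ideas. Persistence near an invariant boundary is governed by transverse Lyapunov exponents [1, 3]. Comparing the growth of a vector with that of a determinant goes back to Furstenberg [8]; see also [2]. Elliptic diffusions are stable under weak convergence of their drifts [15, Chapter 11]. Our final contraction argument follows Hairer and Mattingly [11].

### 1.3. Our Contributions

- We prove that the EKS is geometrically ergodic for every $G\in\mathcal G(\kappa)$ when $N\ge\kappa+2d$, with inverse covariance moments up to an explicit order.
- We show that this ensemble size is optimal up to an additive $3d$ when $d\ge2$. With $N<\kappa-d+4$, a smooth, compactly supported $G\in\mathcal G(\kappa)$ can drive the ensemble onto a line.
- For noisy models satisfying (1.2) uniformly in $\epsilon$, and $N\ge\kappa+2d$, we bound the relaxation time in terms of the range of scales occupied by the noise. The bound is independent of $\epsilon$ for cut-off periodic noise.
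- In the same setting we prove covariance bounds and averaging, both uniformly in time. We also give a variant of the EKS whose limit is exactly its noise-free dynamics.

Section 2 explains the difficulty through an example. Sections 3 and 4 state the results for a fixed model and for noisy models. Section 5 introduces the reflected sampler, and Section 6 concludes. The proofs are in the appendices.

## 2. Motivating Example

### 2.1. Matrix Form

Let $\ell(x)=\Gamma^{-1/2}(G_{\rm aff}(x)-y)$. The law of (1.1) is affine invariant [10], so from now on we use coordinates in which
$$|\ell(x)|^2+|x-m|^2_\Sigma=|x|^2+\text{constant}.$$
Let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and set
$$\Pi=I-\mathbf 1\mathbf 1^\top/N,\qquad U=\Pi X,\qquad\varsigma=\sqrt{2/N}.$$
Then $C=U^\top U/N$, and (1.1) is equivalent in law to
$$
dX=\Big(\frac{d+1}NI-\mathcal A(X)\Big)U\,dt+\varsigma\,d\mathbf W\,U, \tag{2.1}
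$$
where $\mathbf W$ is an $N\times N$ matrix of independent Brownian motions, and
$$
\mathcal A=Q+M,\qquad Q=\frac1NXU^\top,\qquad M=\frac1N\big(\mathbf g\mathbf g^\top+\boldsymbol\ell\mathbf g^\top+\mathbf g\boldsymbol\ell^\top\big). \tag{2.2}
$$
The matrices $\mathbf g$ and $\boldsymbol\ell$ have rows $g(X^i)$ and $\ell(X^i)$.

### 2.2. The Thickness of the Ensemble

Regress one column of $X$ on $\mathbf 1$ and $l$ other columns. Let $r\in\mathbb R^N$ be the residual and $\theta=r/|r|$. Lemma C.1 gives
$$
d\log|r|=\Big(\frac{N+d-2-2l}N-\theta^\top\mathcal A\theta\Big)dt+\varsigma\,dw, \tag{2.3}
$$
with $w$ a scalar Brownian motion. When $l=d-1$, the quantity $N/|r|^2$ is the corresponding diagonal entry of $C^{-1}$.

Take $d=1$, $\ell=0$ and $g(x)=\sqrt\kappa\sin(x/\epsilon)$ near the origin. Put half of the particles at each of $\pm\pi\epsilon/2$. Then $\theta^\top M\theta=\kappa$, so the drift in (2.3) is below $1-\kappa$ however large $N$ is. For $d\ge2$ the vector $\theta$ can be aligned with $\mathbf g$ in an arbitrarily thin ensemble, even for smooth $g$. Pointwise estimates of (2.3) thus only handle $\kappa<1$.

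The proof shows that such alignment cannot persist. If the ensemble is much thinner than the scale on which $g$ varies, then $M$ does not depend on $\theta$. Diffusion of $\theta$ then limits the long-run contraction to the *average* eigenvalue of $M$ on the residual space, which is at most $\kappa/(N-d)$. If the ensemble is much thicker than $\epsilon$, the fluctuations average out. What remains is a band of intermediate thicknesses, which the ensemble crosses by chance.

## 3. Derivative-Free Sampling

Write $P_t$ for the transition kernel of (1.1), and define
$$
q_*=N-d-\frac{N\kappa}{N-d}. \tag{3.1}
$$
Since $(N-d)^2>N(N-2d)$, we have $q_*>0$ whenever $N\ge\kappa+2d$. For $a,q>0$ let
$$
\mathcal V(X)=e^{a|X|^2/N}\big(1+\operatorname{tr}C^{-1}\big)^{q/2}. \tag{3.2}
$$
The sublevel sets of $\mathcal V$ are compact in $\Omega$.

**Theorem 3.1.** *Let $G\in\mathcal G(\kappa)$ and $0<q<q_*$. From every $X\in\Omega$, equation (1.1) has a global solution in $\Omega$, unique in law. There is a unique invariant probability measure $\mu$ on $\Omega$, and there are $a,c>0$ such that $\mu(\mathcal V)<\infty$ and*
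$$
\int\mathcal V\,d|P_t(X,\cdot)-\mu|\le c\,\mathcal V(X)\,e^{-t/c}\qquad(X\in\Omega,\ t\ge0).
$$
*In particular, $\sup_{t\ge0}\mathbb E\,\lambda_{\min}(C_t)^{-q/2}<\infty$.*

A condition of this size on $N$ cannot be avoided.

**Theorem 3.2.** *Let $d\ge2$ and $\kappa>N+d-4$. Take $K=2$, $\Gamma=I$, $y=0$ and prior $\mathcal N(0,I)$. There is a smooth, compactly supported $G$ with $|G|^2\le\kappa$ that has the following property. From every $X\in\Omega$, with positive probability, all eigenvalues of $C_t$ except the largest tend to zero exponentially fast. Consequently (1.1) has no invariant probability measure on $\Omega$.*

**Remark 3.3.**

- For $d=2$, ergodicity holds throughout $\mathcal G(\kappa)$ if $N\ge\kappa+4$, and can fail if $N<\kappa+2$.
- The gradient-based sampler is ergodic with $d+2$ particles for the posterior in Theorem 3.2 [10, 16]. The collapse is caused by the derivative-free approximation.
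- For $\kappa=0$ the exponent $q_*=N-d$ is exact, because $NC$ has a Wishart law under $\mu$.
- For nonlinear $G$ we do not claim that the marginals of $\mu$ equal the posterior.

## 4. The Small $\epsilon$ Limit

### 4.1. Noisy Forward Models

We assume that the noise is flat below the scale $\epsilon$ and averages out above a scale $\epsilon\Lambda_\epsilon$.

**Assumption 4.1.** The maps $G_\epsilon$, $0\le\epsilon\le1$, satisfy the following.

1. They belong to $\mathcal G(\kappa)$ with a common $G_{\rm aff}$, and the limit in (1.2) is uniform in $\epsilon$. We write $g_\epsilon=\Gamma^{-1/2}(G_\epsilon-G_{\rm aff})$.
2. For $\epsilon>0$, $|g_\epsilon(x)-g_\epsilon(x')|\le\omega(|x-x'|/\epsilon)$, where $\omega(0+)=0$.
3. There are a continuous function $\tau$ and numbers $\Lambda_\epsilon\ge1$ such that the averages of $g_\epsilon-g_0$ and of $|g_\epsilon-g_0|^2-\tau$ over cubes of side $h$ tend to zero, uniformly in the position of the cube, as $\epsilon\to0$ and $h/(\epsilon\Lambda_\epsilon)\to\infty$. Moreover $\sup_\epsilon\epsilon^\delta\Lambda_\epsilon<\infty$ for every $\delta>0$.

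The main examples are $G_\epsilon(x)=G_0(x)+\chi(x)G_1(x/\epsilon)$. Here $G_0$ satisfies Definition 1.1, $\chi$ is continuous and compactly supported, and $\kappa$ bounds the nonlinearity and the noise together.

*Periodic noise.* Let $G_1$ be continuous, periodic and of mean zero. Tiling by periods shows that the assumption holds with $\Lambda_\epsilon=1$ and $\tau=\chi^2\int_{\mathbb T^d}|G_1|_\Gamma^2$.

*Random noise.* Let $G_1$ be a stationary, centred random field with finite range of dependence, bounded and Lipschitz with deterministic constants. The assumption holds almost surely with $\Lambda_\epsilon=(1+|\log\epsilon|)^{1/d}$ and $\tau=\chi^2\,\mathbb E|G_1(0)|^2_\Gamma$.

To see this, fix $\delta>0$ and split the unit cells into finitely many classes of independent cells. By Hoeffding's inequality, the average of $G_1$ or $|G_1|_\Gamma^2$ over a lattice cube of side $L$ deviates from its mean by more than $\delta$ with probability at most $ce^{-\delta^2L^d/c}$. For $2^{-j-1}<\epsilon\le2^{-j}$, use tiles of side $L=\lceil c_\delta j^{1/d}\rceil$. Only $O(2^{jd})$ tiles meet the sets $\epsilon^{-1}\operatorname{supp}\chi$. For large $c_\delta$, the Borel–Cantelli lemma shows that eventually none of them deviates. Finally, a cube of side $h\gg\epsilon L$ is a union of rescaled tiles up to a negligible fraction, and $\chi$ is nearly constant on each.

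### 4.2. Relaxation and Averaging

For $\epsilon>0$ let $P^\epsilon_t$ be the kernel of (1.1) with $G=G_\epsilon$. Let $P_t^0$ be the kernel of the *averaged system*, which is (1.1) with $G=G_0$ and with the correction term replaced by
$$
\frac{d+1-\tau(X^i)}N\,(X^i-\bar X)\,dt. \tag{4.1}
$$
The term $\tau$ comes from the summand $k=i$ in (1.1), where a fluctuation multiplies itself. It is invisible in the mean field expansion of [7]. We put $\Lambda_0=1$.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $0<q<q_*$. Each $P^\epsilon$, $0\le\epsilon\le1$, has a unique invariant probability measure $\mu_\epsilon$ on $\Omega$. There are $a,c,\nu>0$, independent of $\epsilon$, such that $\mu_\epsilon(\mathcal V)\le c\Lambda_\epsilon^\nu$ and*
$$
\int\mathcal V\,d|P^\epsilon_t(X,\cdot)-\mu_\epsilon|\le c\Lambda_\epsilon^\nu\,\mathcal V(X)\exp\Big(-\frac t{c\Lambda_\epsilon^\nu}\Big). \tag{4.2}
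$$
*For every compact $\mathcal K\subset\Omega$,*
$$
\sup_{0\le\epsilon\le1}\ \sup_{X\in\mathcal K}\ \sup_{t\ge0}\ \mathbb E^\epsilon_X\Big[|X_t|^2+\lambda_{\min}(C_t)^{-q/2}\Big]<\infty. \tag{4.3}
$$

**Theorem 4.3.** *Let Assumption 4.1 hold and let $q_*>0$. For every compact $\mathcal K\subset\Omega$,*
$$
\lim_{\epsilon\to0}\ \sup_{X\in\mathcal K}\ \sup_{t\ge0}\ \|P_t^\epsilon(X,\cdot)-P^0_t(X,\cdot)\|_{\rm TV}=0,\qquad\lim_{\epsilon\to0}\|\mu_\epsilon-\mu_0\|_{\rm TV}=0.
$$

**Remark 4.4.**

- For periodic noise, (4.2) gives a relaxation time independent of $\epsilon$, as predicted in [7]. The bound (4.3) is independent of $\epsilon$ for random noise too.
- The linear example of [7, Section 6.1] has $d=2$ and, once its noise is cut off outside an arbitrarily large ball, $\kappa=40$. The theorems apply for $N\ge44$.
- Some decay at infinity is used in the proof, so noise that is periodic on all of $\mathbb R^d$ is not covered.
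- The constants come from a compactness argument and are not explicit. They depend on $N$ and on the model, including the realization of random noise.

## 5. Removing the Bias

The term $\tau$ in (4.1) disappears if the cross-covariance is computed from separate evaluation points. This is in the spirit of the paired ensembles of Houtekamer and Mitchell [12].

Let $\widetilde X^k=2\bar X-X^k$. The *reflected EKS* is (1.1) with its first term replaced by
$$
-\frac1N\sum_{k=1}^N\big\langle G(\widetilde X^k),G(X^i)-y\big\rangle_\Gamma\,(\widetilde X^k-\bar X)\,dt.
$$
It is affine invariant, uses $2N$ evaluations, and needs no knowledge of $\epsilon$ or $\tau$. It coincides with the EKS when $G$ is affine.

**Theorem 5.1.** *Theorems 3.1, 4.2 and 4.3 hold for the reflected EKS, with $P^0$ now the reflected EKS for the noise-free model $G_0$. In particular, suppose that Assumption 4.1 holds with $G_0$ affine, $\Lambda_\epsilon=1$ and $q_*>0$. Let $\pi_0$ be the posterior for $G_0$. Then*
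$$
\|P_t^\epsilon(X,\cdot)-\pi_0^{\otimes N}\|_{\rm TV}\le c\,\mathcal V(X)e^{-t/c}+\delta_\epsilon,
$$
*where $\delta_\epsilon$ is independent of $t$ and $X$ and tends to zero with $\epsilon$.*

## 6. Conclusions

For models in $\mathcal G(\kappa)$ and $d\ge2$, the ensemble size that guarantees ergodicity of the EKS is $\kappa+O(d)$. With $N\ge\kappa+2d$, cut-off periodic noise leaves the relaxation time bounded as its lengthscale vanishes, and averaging remains valid at equilibrium.

It remains to remove the condition at infinity, to make the dependence of the rate on $N$ explicit, and to treat time discretizations.

## Appendix A. Preliminary Estimates

The letters $c$ and $\gamma$ denote positive constants that may change from line to line. They never depend on $\epsilon$ or on the initial condition. We write $\mathcal L$ for the generator of (2.1), $n=N-d$, and $\sigma(X)=\lambda_{\min}(C)^{1/2}$. The *variance rate* of a function is the time derivative of its quadratic variation along (2.1).

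For $\epsilon>0$, $M_\epsilon$ is the matrix (2.2) for $G_\epsilon$. The matrix $M_0$ of the averaged system is (2.2) for $G_0$, plus $N^{-1}\operatorname{diag}(\tau(X^i))$.

The *free process* is (2.1) with $\mathcal A=0$. It has the form $\Phi_tX_0$, with $\Phi_t$ invertible and $\Phi_t\mathbf 1=\mathbf 1$, so it stays in $\Omega$. Its generator is smooth and elliptic on $\Omega$, which is connected because $N\ge d+2$. It therefore has a continuous, strictly positive transition density $p_t$.

Adding $\mathcal A$ amounts to shifting $\mathbf W$ by $-\varsigma^{-1}\int\mathcal A\,dt$. For Borel, locally bounded $\mathcal A$, Girsanov's theorem gives a solution up to exit from compact subsets of $\Omega$. Its law is unique and is unaffected by changing $\mathcal A$ on a null set. We also have:

**(G)** Stop the process at a time at most $T$ before which $|\mathcal A|\le R$. Its law is equivalent to the stopped free law, and both densities have second moment at most $\exp(R^2T/\varsigma^2)$.

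For unit vectors $e$, define
$$
H=|X|^2/N,\qquad u=\operatorname{tr}C,\qquad\iota_e=e^\top C^{-1}e,\qquad D=|Q|^2=\bar X^\top C\bar X+\operatorname{tr}C^2.
$$
Note that $|U|^2=Nu$ and $u^2\le dD$.

**Lemma A.1.** *Let $\mathcal A=Q+M(t,X)$, with $M$ Borel and $|M|\le c(1+|U|)$. The solution stays in $\Omega$ for all time. The following hold for all $p,T>0$, uniformly in $X_0$ and $M$.*

*(a) $\mathbb E\exp\big(p\int_0^T|U|\,dt\big)$ and $\mathbb E\exp\big(p\int_1^2|U|^2dt\big)$ are bounded.*

*(b) For $f=D$ and $f=\iota_e$, the variable $\sup_{t\le T}(1+f_t)/(1+f_0)$ has bounded $p$-th moment.*

*(c) There is $c_1$ such that $\mathbb Ee^{a(H_T-H_0)}\le e^{ac_1T}$ for $0<a\le N/16$. This expectation tends to zero as $D_0\to\infty$.*

*Proof.* Replacing $X$ by $X+SU$, with $S\in\mathbb R^{N\times N}$, has the effect
$$
U\mapsto(I+\Pi S)U,\qquad Q\mapsto(I+S\Pi)Q(I+\Pi S)^\top,\qquad C\mapsto C^{1/2}F(S)C^{1/2}.
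$$
Here $F(S)$ is the Gram matrix of $(I+\Pi S)U(U^\top U)^{-1/2}$, and $F(0)=I$. Hence for $f\in\{u,D,\iota_e\}$ the first two derivatives in $S$ at zero are bounded by $cf$. So $f$ has variance rate at most $cf^2$, and
$$\mathcal Lf=\dot f+O\big((1+|U|)f\big),$$
where the dot denotes differentiation along $\dot X=-XC$. Explicitly,
$$
\dot u=-2\operatorname{tr}C^2,\qquad\dot\iota_e=2,\qquad\dot D=-4\bar X^\top C^2\bar X-4\operatorname{tr}C^3\in[-4D^{3/2},0].
$$

Next, $H$ has variance rate $8D/N$, and
$$
\mathcal LH=-2D-2\langle Q,M\rangle+2\Big(1+\frac{d+1}N\Big)u\le c_1-\frac32D.
$$
Therefore
$$
\mathcal Le^{aH}\le a(c_1-D)e^{aH}\qquad(0<a\le N/8). \tag{A.1}
$$
This excludes blow-up of $|X|$. For $f=D,\iota_e$, the function $\log(1+f)$ has bounded variance rate and drift at most $c(1+|U|)$. This excludes degeneration of $C$, and shows that (a) implies (b).

For (a), the functions $\psi=-(1+u)^{-1/4}$ and $\log(1+u)$ have bounded variance rates, and
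$$
\mathcal L\psi\le c-\gamma u^{3/4},\qquad\mathcal L\log(1+u)\le c-\gamma u.
$$
Since $\psi$ is bounded, the first inequality bounds all exponential moments of $\int_0^Tu^{3/4}dt$. Apply the second on $[s,1]$, average over $s\in[0,1]$, and use $\log(1+u)\le cu^{3/4}$. This bounds all exponential moments of $\log(1+u_1)$. Applying it once more on $[1,2]$ proves (a).

For (c), inequality (A.1) with exponent $2a$ and Cauchy–Schwarz give
$$
\mathbb Ee^{a(H_T-H_0)}\le e^{ac_1T}\Big(\mathbb Ee^{-2a\int_0^TD\,dt}\Big)^{1/2}.
$$
Also $\mathcal L\log(1+D)\ge-c(1+D)$. Integrate this on $[0,t]$, average over $t\le T$, and use $\log(1+D)\le D$. We obtain
$$
\log(1+D_0)\le(c+T^{-1})\int_0^T(1+D)\,dt+\sup_{t\le T}|\mathcal M_t|,
$$
where $\mathcal M$ is a martingale with bounded variance rate. Thus $\int_0^TD\,dt\to\infty$ in probability as $D_0\to\infty$. ∎

## Appendix B. Multiscale Analysis on Finite Time Intervals

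Call a family of Borel drifts $\mathcal A:\Omega\to\mathbb R^{N\times N}$ *tame* if it satisfies two conditions. It is uniformly bounded on compact sets. And for every compact $\mathcal K$ and all $T,\delta>0$, there is a compact subset of $\Omega$ that every solution started in $\mathcal K$ leaves before time $T$ with probability at most $\delta$.

We write $\rightharpoonup$ for weak-$*$ convergence in $L^\infty$ on compact sets, and $\|\mu-\mu'\|_{\rm TV}=\sup_E|\mu(E)-\mu'(E)|$.

**Lemma B.1.** *Given a tame family, a compact $\mathcal K\subset\Omega$ and $T,\delta>0$, there is $\eta>0$ such that, for all $Z,Z'\in\mathcal K$ and all Borel $E\subset\mathcal K$ of Lebesgue measure at least $\delta$,*
$$
P_T(Z,E)\ge\eta,\qquad\|P_T(Z,\cdot)-P_T(Z',\cdot)\|_{\rm TV}\le1-\eta.
$$

*Proof.* The free process lies in $E$ at time $T$ with probability at least $\gamma\delta$. It does so without leaving a suitable larger compact set with probability at least $\gamma\delta/2$. Now apply (G) and Cauchy–Schwarz. For the second claim, enlarge $\mathcal K$ to contain a ball. Every Borel set or its complement contains half of that ball. ∎

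**Lemma B.2.** *If $(\mathcal A_j)$ is tame and $\mathcal A_j\rightharpoonup\mathcal A$, then $\mathcal A$ is tame. If $Z_j\to Z\in\Omega$ and $t_j\to t>0$, then $P^j_{t_j}(Z_j,\cdot)\to P_t(Z,\cdot)$ in total variation. Moreover, for compact $\mathcal K$,*
$$
\sup_{t\le T,\ Z\in\mathcal K}\|P_t^j(Z,\cdot)-P_t(Z,\cdot)\|_{\rm TV}\to0.
$$

*Proof.* First suppose that the $\mathcal A_j$ are uniformly bounded. Let $\mathbb F_Z$ be the free path law. Since $\mathbb F_{Z_j}\to\mathbb F_Z$ weakly, (G) shows that the path laws started from $Z_j$ are tight. It also shows that any limit $\mathbb P$ has a square-integrable density with respect to $\mathbb F_Z$.

For $f\in C_c^\infty(\Omega)$ put $h_j=\langle\mathcal A_jU,\nabla f\rangle$, so that $h_j\rightharpoonup h=\langle\mathcal AU,\nabla f\rangle$. Let $\tilde h\in C_c(\Omega)$ and $k_j=h_j-\tilde h$. Then
$$
\mathbb E_{\mathbb F_{Z_j}}\Big|\int_s^{s'}k_j(Z_t)\,dt\Big|^2=2\iint_{s<t<t'<s'}\iint k_j(z)k_j(z')\,p_t(Z_j,z)\,p_{t'-t}(z,z')\,dz\,dz'\,dt\,dt'.
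$$
Tensor products of bounded, weakly-$*$ convergent sequences converge weakly-$*$. Also $p_t(Z_j,\cdot)\to p_t(Z,\cdot)$ in $L^1$. So the expression converges to its counterpart for $h-\tilde h$ and $Z$, which tends to zero as $\tilde h\to h$ boundedly and almost everywhere.

In the martingale problem we may therefore replace $h_j$ by $\tilde h$, pass to the limit, and then replace $\tilde h$ by $h$. Thus $\mathbb P$ is the law associated with $\mathcal A$, and the path laws converge weakly.

By (G), replacing the last $\delta$ units of time by the free dynamics changes a transition probability by at most $c\sqrt\delta$. The map $z\mapsto p_\delta(z,\cdot)$ is continuous into $L^1$, so the free kernel turns weak convergence into convergence in total variation. This proves the sequential statement. If $t_j\to0$, both $P^j_{t_j}(Z_j,\cdot)$ and $P_{t_j}(Z_j,\cdot)$ are within $c\sqrt{t_j}$ of the free kernel. The uniform statement follows by compactness.

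In general, set the drifts to zero outside a compact neighbourhood of the set supplied by tameness. This changes the laws by at most $\delta$. The portmanteau theorem transfers the exit bound to the limit. ∎

**Rescaling.** If $X=\mathbf 1x^\top+ZB$ with $B$ invertible, then $Z$ solves (2.1) with drift matrix $\mathcal A(\mathbf 1x^\top+ZB)$. In these variables
$$
Q=N^{-1}\big(\mathbf 1(Bx)^\top+ZBB^\top\big)(\Pi Z)^\top. \tag{B.1}
$$
Drifts as in Lemma A.1, rescaled with $B$ and $Bx$ bounded, form a tame family. Indeed $|\mathcal A|\le c(1+\sqrt D)$, and $D$ is bounded for $Z$ in a compact set. Lemma A.1(b) makes $\sup_{t\le T}D_t$ tight, and (G) applies until $D$ reaches a large level.

The *standard rescaling* at $X$ takes $x=\bar X$ and lets $B$ have rows $\sigma_ke_k^\top$, where $(\sigma_k^2,e_k)$ are the eigenpairs of $C$. The initial state $Z$ then has mean zero and covariance $I$, so it lies in a fixed compact subset of $\Omega$.

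Let $\Pi'$ be the orthogonal projection onto the complement of the span of $\mathbf 1$ and the first $d-1$ columns of $Z$.

**Lemma B.3.** *Let Assumption 4.1 hold.*

*(a) $|M_\epsilon|\le c(1+|U|)$. Moreover $M_\epsilon(X)\to0$, uniformly in $\epsilon$, as $|\bar X|\to\infty$ with $U$ bounded.*

*Suppose further that $x_j\to x$, $B_j\to B$ and $M_{\epsilon_j}(\mathbf 1x_j^\top+ZB_j)\rightharpoonup M_\infty(Z)$. Then, up to null sets:*

*(b) If $\epsilon_j\Lambda_{\epsilon_j}|B_j^{-1}|\to0$, then $M_\infty(Z)=M_0(\mathbf 1x^\top+ZB)$.*

*(c) If the last row of $B_j$ is $o(\epsilon_j)$, then $M_\infty$ does not depend on the last column of $Z$.*

*(d) If the last row of $B$ is zero, then $\operatorname{tr}(\Pi'M_\infty)\le\kappa$.*

*Proof.* The function $\tau$ is the weak limit of $|g_\epsilon-g_0|^2$, and $|g_0|^2+\tau$ is that of $|g_\epsilon|^2$. Hence $\tau\ge0$, $\tau$ vanishes at infinity, and $|g_0|^2+\tau\le\kappa$.

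(a) Use (1.2) and $|\ell(X^i)|\le|\ell(X^k)|+c|U|$.

(b) The case $\epsilon_j=0$ follows from continuity. Otherwise tile space by the cubes of Assumption 4.1, with side $h_j$ satisfying $\epsilon_j\Lambda_{\epsilon_j}\ll h_j\ll|B_j^{-1}|^{-1}$. Their preimages under $z\mapsto x_j+B_j^\top z$ have vanishing diameter. Testing against continuous functions shows that $g_{\epsilon_j}$ and $|g_{\epsilon_j}|^2$, evaluated at $x_j+B_j^\top z$, converge weakly to $g_0$ and $|g_0|^2+\tau$, evaluated at $x+B^\top z$. This handles the diagonal of $\mathbf g\mathbf g^\top$ and the terms containing $\boldsymbol\ell$. The off-diagonal entries are sums of tensor products.

(c) Setting the last column of $Z$ to zero moves each particle by $o(\epsilon_j)$, locally uniformly in $Z$. By Assumption 4.1(2), this changes the matrix by $o(1)$.

(d) Since $\operatorname{tr}(\Pi'\mathbf g\mathbf g^\top)\le|\mathbf g|^2$ and $\Pi'_{ii}\le1$, we have $\operatorname{tr}(\Pi'M_\epsilon)\le\kappa+c|\Pi'\boldsymbol\ell|$ for all $\epsilon\ge0$. As $\ell$ is affine, only the last column of $Z$ contributes to $\Pi'\boldsymbol\ell$. Its coefficient tends to zero. The inequality passes to the weak limit. ∎

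## Appendix C. The Transverse Dynamics

Let $X$ solve (2.1) in $\Omega$, with a locally bounded and possibly time-dependent $\mathcal A$. Let $X'$ consist of $l$ columns of $X$, and let $\xi$ be another column. Let $\Pi'$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $X'$, and put $r=\Pi'\xi$.

**Lemma C.1.** *There is an adapted matrix $O_t$, whose rows form an orthonormal basis of the range of $\Pi'_t$, such that $\rho=Or$ satisfies*
$$
d\rho=\Big(\frac{d+1-l}NI-\mathsf A_t\Big)\rho\,dt+\varsigma|\rho|\,dW,\qquad\mathsf A=\tfrac12O(\mathcal A+\mathcal A^\top)O^\top. \tag{C.1}
$$
*Here $W$ is a Brownian motion in $\mathbb R^{N-1-l}$. If $\mathcal A$ depends only on $(t,X')$, then the process $\mathsf A$ is independent of $W$.*

Equation (2.3) follows from (C.1) by Itô's formula.

*Proof.* Let $E=\Pi-\Pi'$, a projection of rank $l$, and put
$$dS=\Big(\frac{d+1}NI-\mathcal A\Big)\Pi\,dt+\varsigma\,d\mathbf W\,E.$$
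Then
$$
d(\mathbf 1,X')=dS\,(\mathbf 1,X'),\qquad d\xi=dS\,\xi+\varsigma\,d\mathbf W\,r.
$$
Let $d\Phi=dS\,\Phi$ with $\Phi_0=I$. Choose $O_0$ with the required property at time zero, and set $J=O_0\Phi^{-1}$. Then $J$ has full row rank and annihilates $(\mathbf 1,X')$. Thus $J=J\Pi'$ and $JE=0$.

The Itô rules
$$d\mathbf W\,E\,d\mathbf W=E\,dt,\qquad d\mathbf W\,E\,d\mathbf W^\top=lI\,dt$$
give $dJ=-J\,dS$ and $d(J\xi)=\varsigma J\,d\mathbf W\,r$. They also show that $\Theta=JJ^\top$ has finite variation, with
$$
\dot\Theta=J(\mathcal A+\mathcal A^\top)J^\top-\frac{2(d+1-l)}N\Theta.
$$
Solve $\dot\Xi=-\frac12\Xi\dot\Theta\Theta^{-1}$ with $\Xi_0=I$. Differentiation shows that $\Xi\Theta\Xi^\top=I$. Hence $O=\Xi J$ has orthonormal rows, and $\rho=\Xi J\xi$ satisfies (C.1) with $dW=O\,d\mathbf W\,r/|r|$.

Put $U'=\Pi X'$ and $dW'=d\mathbf W\,U'(U'^\top U')^{-1/2}$. Since $U'^\top r=0$, Lévy's theorem shows that $W$ and $W'$ are independent Brownian motions.

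If $\mathcal A$ depends only on $(t,X')$, then $X'$ solves a closed equation driven by $W'$. By Veretennikov's theorem [18], an equation with bounded Borel drift and a bounded, Lipschitz, uniformly nondegenerate diffusion coefficient has a pathwise unique strong solution. After localization, this shows that $X'$ is a function of $W'$. The same then holds for $S$, $O$ and $\mathsf A$. ∎

The next lemma is the source of the exponent $q_*$.

**Lemma C.2.** *Let $l=d-1$ and $0<q<q_*$. Assume one of the following:*

*(i) $\Pi'\mathcal A\equiv0$;*

*(ii) $\mathcal A$ depends only on $(t,X')$, $\operatorname{tr}(\Pi'\mathcal A)\le\kappa$, and $\Pi'\mathcal A=0$ for $1\le t\le2$.*

*Then, for $T\ge2$ and a constant $c$ depending only on $N$ and $d$,*
$$
\mathbb E|r_T|^{-q}\le c\,e^{-q(q_*-q)T/N}\;\mathbb E|r_1|^{-q}.
$$

*Proof.* Here $\rho\in\mathbb R^n$ with $n\ge2$. When $\mathsf A=0$, the generator of (C.1) in the variables $v=\log|\rho|$ and $\theta=\rho/|\rho|$ is
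$$N^{-1}\big(\partial_v^2+n\,\partial_v+\Delta_{S^{n-1}}\big).$$
So $\mathbb E|\rho_t|^{-q}$ decays at rate $q(n-q)/N$. This proves case (i).

In case (ii), condition on $W'$ and $\rho_1$. By Lemma C.1 we may treat $\mathsf A$ as deterministic, with $\operatorname{tr}\mathsf A\le\kappa$. The generator above applies on $[1,2]$. Hence $\theta_2$ is independent of $|\rho_2|$ and has a density bounded by $c$, while $\mathbb E|\rho_2|^{-q}\le|\rho_1|^{-q}$.

Let $\mathsf S$ be an antisymmetric matrix with independent Brownian entries above the diagonal, and let $w$ be an independent scalar Brownian motion. The vector $(d\mathsf S+I\,dw)\rho$ has covariance $|\rho|^2I\,dt$. Therefore $\rho_T$ has the law of $\Psi_T\rho_2$, where $\Psi$ is independent of $\rho_2$ and solves the linear equation
$$
d\Psi=\Big[\Big(\frac2NI-\mathsf A_t\Big)dt+\varsigma(d\mathsf S+I\,dw)\Big]\Psi,\qquad\Psi_2=I.
$$
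Since $(d\mathsf S+I\,dw)^2=-(n-2)I\,dt$,
$$
d\log\det\Psi=\Big(\frac{n^2}N-\operatorname{tr}\mathsf A_t\Big)dt+n\varsigma\,dw.
$$

Computing the volume of $\{x:|\Psi x|\le1\}$ in polar coordinates gives $\int|\Psi\theta|^{-n}d\theta=1/\det\Psi$, where $d\theta$ is the uniform probability measure on the sphere. Since $q<n$, Jensen's inequality yields
$$
\mathbb E\int|\Psi_T\theta|^{-q}d\theta\le\mathbb E(\det\Psi_T)^{-q/n}\le\exp\Big(-\frac qN\Big(n-\frac{N\kappa}n-q\Big)(T-2)\Big).
$$
Combine this with the density bound for $\theta_2$ and remove the conditioning. ∎

## Appendix D. Ergodicity and Uniform Averaging

Assumption 4.1 is in force, and $0<q<q_*$.

### D.1. Contraction Outside a Band of Thicknesses

**Proposition D.1.** *There are $a,T>0$ and $R\ge1$ such that, for every $\epsilon\in[0,1]$, we have $P^\epsilon_t\mathcal V\le c\mathcal V$ for $t\le T$, and $P^\epsilon_T\mathcal V\le\frac12\mathcal V$ outside the union of*
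$$
\mathcal K_0=\{|X|\le R,\ \sigma\ge1/R\}\quad\text{and}\quad\mathcal B_\epsilon=\{|X|\le R,\ \epsilon/R\le\sigma\le R\epsilon\Lambda_\epsilon\}.
$$

*Proof.* Put $Y=1+\operatorname{tr}C^{-1}$ and fix $q<q_1<q_2<q_*$. Call a sequence $(\epsilon_j,X_j)$ *thin* if $D(X_j)$ is bounded, $\sigma(X_j)\to0$, and one of the following holds:

- (T1) $|\bar X_j|\to\infty$;
- (T2) $\bar X_j$ is bounded and $\sigma(X_j)=o(\epsilon_j)$;
- (T3) $\bar X_j$ is bounded and $\epsilon_j\Lambda_{\epsilon_j}=o(\sigma(X_j))$.

**Step 1.** We claim that there are $c_2,\gamma>0$ such that, for every $T\ge2$ and every thin sequence,
$$
\limsup_j\ \mathbb E^{\epsilon_j}_{X_j}(Y_T/Y_0)^{q_1/2}\le c_2e^{-\gamma T}. \tag{D.1}
$$

Let $\widetilde{\mathbb E}_j$ refer to the dynamics with $M_{\epsilon_j}$ switched off during $[1,2]$. By Lemma A.1(a), the Girsanov density of the original law with respect to this one has moments of all orders, bounded independently of $X_j$, $\epsilon_j$ and $T$. By Hölder's inequality, it suffices to prove (D.1) for $\widetilde{\mathbb E}_j$, with $q_2$ in place of $q_1$.

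Use the standard rescaling $(x_j,B_j)$ at $X_j$. Pass to a subsequence along which the initial states $Z_j$, the matrices $B_j$ and the vectors $B_jx_j$ converge, as does $x_j$ if it is bounded. Arrange also that the rescaled $M_{\epsilon_j}$ converge weakly to some $M_\infty$, and that each ratio $\sigma_k/\sigma$ converges in $[1,\infty]$.

By Lemma B.2, applied on three successive intervals, the laws of $Z_1$ and $Z_T$ converge to those for the drift
$$
\mathcal A(t,Z)=Q_\infty(Z)+1_{\{t\notin[1,2]\}}M_\infty(Z),
$$
where $Q_\infty$ is the limit of (B.1).

We have
$$
\frac{Y_T}{Y_0}\le\sum_{k=1}^d\frac{1+\sigma_k^{-2}}{Y_0}\,R_k(T),\qquad R_k(t)=\frac{1+\iota_{e_k}(X_t)}{1+\iota_{e_k}(X_0)}=\frac{\sigma_k^2+(C(Z_t)^{-1})_{kk}}{\sigma_k^2+1}.
$$
The weights are at most one, and all moments of $R_k(T)$ are bounded in $j$ by Lemma A.1(b). If $\sigma_k/\sigma\to\infty$, the weight tends to zero and the term is negligible.

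Consider any other index, and relabel it as the last. Then $\sigma_d=O(\sigma)\to0$, so (B.1) gives $\Pi'Q_\infty=0$.

Under (T1), Lemma B.3(a) gives $M_\infty=0$, and Lemma C.2(i) applies.

Under (T2) or (T3), the last entry of $B_jx_j$ also tends to zero. Hence $Q_\infty$ does not depend on the last column of $Z$. Neither does $M_\infty$, by Lemma B.3(c) or (b) respectively. Also $\operatorname{tr}(\Pi'M_\infty)\le\kappa$ by Lemma B.3(d). Choose a version of $M_\infty$ with these properties everywhere. Then Lemma C.2(ii) applies.

In every case, uniform integrability gives
$$
\lim_j\widetilde{\mathbb E}_jR_d(T)^{q_2/2}=\mathbb E\Big(\frac N{|r_T|^2}\Big)^{q_2/2}\le ce^{-q_2(q_*-q_2)T/N}\lim_j\widetilde{\mathbb E}_jR_d(1)^{q_2/2}.
$$
By Lemma A.1(b), the last limit is bounded independently of $T$ and of the sequence. This proves (D.1).

**Step 2.** With $p=q_1/(q_1-q)$, Hölder's inequality gives
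$$
\frac{P^\epsilon_T\mathcal V}{\mathcal V}\le\Big(\mathbb Ee^{ap(H_T-H_0)}\Big)^{1/p}\Big(\mathbb E(Y_T/Y_0)^{q_1/2}\Big)^{q/q_1}. \tag{D.2}
$$
Choose $T\ge2$ with $(c_2e^{-\gamma T})^{q/q_1}\le1/8$. Then choose $a$ with $ap\le N/16$ and $e^{ac_1T}\le2$. By Lemma A.1, the first factor is at most $2$ and the second is bounded. The same holds at times $t\le T$, which proves the first assertion.

If the second assertion failed for every $R=j$, we would obtain $(\epsilon_j,X_j)$ outside the corresponding sets, with ratio (D.2) above $1/2$. By Lemma A.1(c), $D(X_j)$ must be bounded.

If $\sigma(X_j)$ stayed away from zero along a subsequence, the bound on $D$ would bound $|X_j|$. Then $X_j$ would eventually lie in $\mathcal K_0$, which it does not. So $\sigma(X_j)\to0$. Since $X_j\notin\mathcal B_{\epsilon_j}$, some subsequence is thin. Along it the upper limit of (D.2) is at most $1/4$, a contradiction. ∎

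### D.2. Crossing the Band

**Lemma D.2.** *There are $\sigma_*,\eta_*>0$ such that $P_T^\epsilon\big(X,\{\mathcal V\le\mathcal V(X)/4\}\big)\ge\eta_*$ for all $\epsilon$, whenever $|X|\le R$ and $\sigma(X)\le\sigma_*$.*

*Proof.* Let $L\ge1$ and $\sigma\le L^{-1/2}$. In the standard rescaling, with initial state $Z_0$, put
$$Z^*=Z_0\operatorname{diag}\Big(\sqrt{1+L\sigma^2/\sigma_k^2}\Big).$$
Its singular values lie in $[\sqrt N,\sqrt{N(1+L)}]$. By Lemma B.1, the event $|Z_T-Z^*|\le1/2$ has probability at least some $\eta(L)>0$.

On this event $C(Z_T)\ge\frac14C(Z^*)$, so $C(X_T)\ge\frac14L\sigma^2I$. Since $L\sigma^2\le1$, we also have $|X_T|\le c$ with $c$ independent of $L$. Thus
$$\mathcal V(X_T)\le c(L\sigma^2)^{-q/2}\le cL^{-q/2}\mathcal V(X).$$
Take $L$ large. ∎

### D.3. Proof of Theorems 4.2 and 3.1

**Step 1: a concave change of weight.** Let $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ so small that $R\epsilon\Lambda_\epsilon\le\sigma_*$ for all such $\epsilon$. On $\mathcal B_\epsilon$ we have $v_\epsilon\le\mathcal V\le L_\epsilon v_\epsilon$, where
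$$v_\epsilon=(R\epsilon\Lambda_\epsilon)^{-q},\qquad L_\epsilon=c\Lambda_\epsilon^q.$$
For an integer $k$ to be chosen, put $\phi_\epsilon=(2L_\epsilon)^{-k}$ and
$$
\phi(v)=\min\big\{1,\max\{(v_\epsilon/2v)^k,\phi_\epsilon\}\big\},\qquad f(v)=\int_0^v\phi,\qquad\mathcal U=f(\mathcal V).
$$
Then $f$ is concave and $\phi_\epsilon\mathcal V\le\mathcal U\le\mathcal V$.

For $v\in[v_\epsilon,L_\epsilon v_\epsilon]$ we have $\phi(v/2)=2^k\phi(v)$. Integrating over $[v/4,v/2]$ improves the tangent line bound to
$$
f(v')\le f(v)+\phi(v)(v'-v)-\tfrac14(2^k-1)\,v\phi(v)\,1_{\{v'\le v/4\}}.
$$
On $\mathcal B_\epsilon$, combine this with Lemma D.2 and $P^\epsilon_T\mathcal V\le c\mathcal V$, and take $k$ large independently of $\epsilon$. Outside $\mathcal B_\epsilon\cup\mathcal K_0$, use the ordinary tangent line bound and Proposition D.1. On $\mathcal K_0$, the function $P_T^\epsilon\mathcal V$ is bounded by a constant $b$. In all cases
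$$
P^\epsilon_T\mathcal U\le\mathcal U-\tfrac12\mathcal V\phi(\mathcal V)+b.
$$

The growth condition on $\Lambda_\epsilon$ gives $v_\epsilon\phi_\epsilon\to\infty$. After decreasing $\epsilon_0$, we therefore have $v\phi(v)\ge12b$ for all $v\ge12b$. With $\lambda=\phi_\epsilon/4$ and $\mathcal K_1=\{\mathcal V\le12b\}$, it follows that
$$
P_T^\epsilon\mathcal U\le(1-\lambda)\mathcal U+b\ \text{ on }\mathcal K_1,\qquad P_T^\epsilon\mathcal U\le(1-\lambda)\mathcal U-2b\ \text{ off }\mathcal K_1. \tag{D.3}
$$
If $\epsilon=0$ or $\epsilon>\epsilon_0$, then $\mathcal B_\epsilon\cup\mathcal K_0$ lies in a fixed compact set. In these cases (D.3) holds with $\phi\equiv\phi_\epsilon=1$ and a larger $b$.

**Step 2: contraction.** We argue as in [11]. Take $\eta$ from Lemma B.1 for $\mathcal K_1$, put $\beta=\eta/(2b)$, and set $\|\zeta\|_\beta=\int(1+\beta\mathcal U)\,d|\zeta|$ for signed measures $\zeta$. For $X\ne X'$,
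$$
\|P_T^\epsilon(X,\cdot)-P_T^\epsilon(X',\cdot)\|_\beta\le2-\eta/2+(1-\lambda)\beta\big(\mathcal U(X)+\mathcal U(X')\big).
$$
If both points lie in $\mathcal K_1$, this follows from Lemma B.1 and (D.3). Otherwise it follows from the term $-2b$ in (D.3).

The right side is at most $(1-\min\{\lambda,\eta/4\})\|\delta_X-\delta_{X'}\|_\beta$. Integrating against the positive and negative parts of a difference of probability measures shows that $P_T^\epsilon$ contracts $\|\cdot\|_\beta$ by this factor.

There is therefore an invariant measure $\mu_\epsilon$, with $\mu_\epsilon(\mathcal U)\le b/\lambda$, which attracts every point mass. It is the only invariant probability measure of $P_T^\epsilon$, and so it is invariant for every $P_t^\epsilon$. Since $\phi_\epsilon^{-1}\le c\Lambda_\epsilon^{kq}$ and $P_t^\epsilon\mathcal V\le c\mathcal V$ for $t\le T$, we obtain (4.2) and
$$
\mu_\epsilon(\mathcal V)\le c\Lambda_\epsilon^\nu,\qquad\sup_tP_t^\epsilon\mathcal V\le c\Lambda_\epsilon^\nu\mathcal V. \tag{D.4}
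$$

**Step 3: moments.** Let $0<s<1$. Jensen's inequality and Proposition D.1 give
$$
P_T^\epsilon\mathcal V^s\le2^{-s}\mathcal V^s+c+c(R\epsilon\Lambda_\epsilon)^{q(1-s)}\mathcal V,
$$
where the last term accounts for $\mathcal B_\epsilon$. The product $(\epsilon\Lambda_\epsilon)^{q(1-s)}\Lambda_\epsilon^\nu$ is bounded. Iterating and using (D.4) gives $\sup_{\epsilon,t}P_t^\epsilon\mathcal V^s\le c\mathcal V$. Since $q<q_*$ and $s<1$ are arbitrary, (4.3) follows.

For Theorem 3.1, take $G_\epsilon\equiv G$. The function $g$ is uniformly continuous, so Assumption 4.1 holds with $\tau=0$ and $\Lambda_\epsilon=1$. Well-posedness is contained in Appendix A. ∎

### D.4. Proof of Theorem 4.3

Lemma B.3(b), with $B_j=I$ and $x_j=0$, gives $M_\epsilon\rightharpoonup M_0$. Lemma B.2 then proves the claim on bounded time intervals.

Fix $\delta>0$. By (4.3) there is a compact $\mathcal K'$ with $P_t^\epsilon(X,\mathcal K')\ge1-\delta$ for all $t$, all $\epsilon$ and all $X\in\mathcal K$. By (4.2) there is $S$ such that $\|P^0_S(X',\cdot)-\mu_0\|_{\rm TV}\le\delta$ on $\mathcal K'$. For $t\ge S$ and $X\in\mathcal K$, the Markov property at time $t-S$ gives
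$$
\|P^\epsilon_t(X,\cdot)-\mu_0\|_{\rm TV}\le2\delta+\sup_{X'\in\mathcal K'}\|P_S^\epsilon(X',\cdot)-P_S^0(X',\cdot)\|_{\rm TV}.
$$
This also holds for $\epsilon=0$, and the last term tends to zero with $\epsilon$. The first limit follows. Letting $t\to\infty$ gives the second. ∎

### D.5. Proof of Theorem 5.1

The preceding proofs use $M_\epsilon$ only through Lemma B.3, so we verify that lemma for the reflected EKS. Let tildes denote evaluation at the points $\widetilde X^k$. Since $\Pi\tilde{\boldsymbol\ell}=-\Pi\boldsymbol\ell$, the sampler has the form (2.1) with the same $Q$ and with
$$
M_\epsilon=-\frac1N\big(\mathbf g\tilde{\mathbf g}^\top+\boldsymbol\ell\tilde{\mathbf g}^\top+\mathbf g\tilde{\boldsymbol\ell}^\top\big),\qquad0\le\epsilon\le1.
$$
Parts (a) and (c) are proved as before. For (d), use $|\operatorname{tr}(\Pi'\mathbf g\tilde{\mathbf g}^\top)|\le N\kappa$ and $\Pi'\tilde{\boldsymbol\ell}=-\Pi'\boldsymbol\ell$.

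For (b), the linear map $Z\mapsto(Z^i,2\bar Z-Z^k)$ is onto $\mathbb R^{2d}$ for all $i$ and $k$, because $N\ge3$. After a linear change of variables, every entry of $\mathbf g\tilde{\mathbf g}^\top$, including the diagonal ones, is therefore a sum of tensor products. Its weak limit is the same expression with $g_0$, and no term $\tau$ appears.

If $G_0$ is affine, then (1.2) forces $g_0=0$. The limit is then the ensemble Langevin sampler, which preserves $\pi_0^{\otimes N}$ [10]. Take $\delta_\epsilon=\|\mu_\epsilon-\mu_0\|_{\rm TV}$. ∎

## Appendix E. Collapse Onto a Line

We prove Theorem 3.2. Fix a number $\tau\le\kappa$ and $\delta>0$ with
$$N+d-4+4N\delta\le\tau\le N+d-2-4N\delta.$$
Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on the unit ball and zero outside the ball of radius two. Set
$$
G(x)=\sqrt\tau\,\chi(x/R)\,\big(\cos(x_1/\epsilon),\ \sin(x_1/\epsilon)\big).
$$
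We shall fix $R$ large and $\epsilon$ small. The constants below depend on neither. With $\chi_i=\chi(X^i/R)$,
$$M_{ij}=\frac\tau N\chi_i\chi_j\cos\frac{X^i_1-X^j_1}\epsilon.$$

Let $\xi_1,\dots,\xi_d$ be the columns of $X$. Put $r_1=\Pi\xi_1$, and for $k\ge2$ write
$$\xi_k=\alpha_k\mathbf 1+\beta_k\xi_1+r_k,\qquad r_k\perp\mathbf 1,\xi_1.$$
Let $\theta_k=r_k/|r_k|$, $v=C_{11}$ and $z=\sqrt v/\epsilon$. We work in the region
$$
\mathcal O=\Big\{X\in\Omega:\ \sum_{k\ge2}\big(\alpha_k^2+\beta_k^2+|r_k|^2\big)<1\Big\}.
$$
With $e=(1,\beta_2,\dots,\beta_d)^\top$, the matrix $C-v\,ee^\top$ is positive semidefinite and has trace $N^{-1}\sum_{k\ge2}|r_k|^2$. Hence, on $\mathcal O$,
$$
u\le2v+1,\qquad D\ge v^2+v(|\bar X_1|-1)_+^2,\qquad|X|\le c(1+|\xi_1|). \tag{E.1}
$$
Also $\theta_k^\top Q\theta_k=|U^\top\theta_k|^2/N\ge0$, and this is at most $2v$ for $k=1$.

**Step 1: correctors.** The diagonal of $M$ contributes between $0$ and $\tau/N$ to $\theta_k^\top M\theta_k$, and exactly $\tau/N$ when $|X|\le R$. Let $o_k$ be the off-diagonal contribution. For $z_0\ge1$ define
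$$
h_k=\frac{o_k}{2(z_0^2+z^2)},\qquad\zeta_k=\log|r_k|-h_k.
$$

For $i\ne j$, the phase $(X_1^i-X_1^j)/\epsilon$ has variance rate $4z^2$ and drift $O((1+u)z)$. The functions $\theta_k$, $\chi_i$ and $\log(z_0^2+z^2)$ have drifts and variance rates $O(1+u)$.

To check this, note that $\theta_k$ and $\log v$ depend only on $U$ and have bounded $S$-derivatives in the sense of Lemma A.1. The drift $Q$ acts on $U$ through $S=-UU^\top/N$, which is $O(u)$. For $\chi_i$, use $|X^i|\le2R$ on its support.

Itô's product rule now gives
$$
\mathcal Lh_k=-\frac{z^2}{z_0^2+z^2}\,o_k+O\Big(\frac{1+u}{z_0+z}\Big).
$$
The function $h_k$ is bounded and has variance rate $O\big((1+u)/(z_0+z)^2\big)$. By (2.3), on $\mathcal O$,
$$
\mathcal L\zeta_1\ge4\delta-2v-\frac{z_0^2\,o_1}{z_0^2+z^2}-c\,\frac{1+u}{z_0+z}.
$$
Moreover $o_1\le|\Pi\mathbf g|^2/N\le c\min\{1,\ z^2+u/R^2\}$.

Fix $z_0$ large, and take $R$ sufficiently large. On $\mathcal O\cap\{v\le\delta/2\}$, the variance rate of $\zeta_1$ then lies in $[1/N,3/N]$. The term containing $o_1$ is at most $\delta$ unless $z$ lies in a fixed compact subinterval of $(0,\infty)$. Thus, on this set,
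$$
\mathcal L\zeta_1\ge\delta-c\,1_{\{\zeta_1\in I_\epsilon\}}, \tag{E.2}
$$
where the interval $I_\epsilon$ has length independent of $\epsilon$. For $k\ge2$ we have, throughout $\mathcal O$,
$$
\mathcal L\zeta_k\le-4\delta+\mathcal E,\qquad\mathcal E=c\,1_{\{|X|>R\}}+c\,\frac{1+u}{1+z}. \tag{E.3}
$$

**Step 2: control of the first column.** Let $p=N\delta/3$. Let $\varphi$ equal a large negative constant on $I_\epsilon$, equal $p$ at distance at least one from $I_\epsilon$, and be linear in between. Define
$$
f(\zeta)=\int_\zeta^\infty\exp\Big(-\int_0^s\varphi\Big)ds.
$$
Both $f(\zeta_1)$ and $|f'(\zeta_1)|$ are comparable to $v^{-p/2}$, uniformly in $\epsilon$, and $f''=\varphi|f'|$. By (E.2), on $\mathcal O\cap\{v\le\delta/2\}$,
$$\mathcal Lf(\zeta_1)\le-\tfrac12\delta|f'(\zeta_1)|\le-\gamma\big(1+f(\zeta_1)\big).$$

Set $\Upsilon=e^{aH}(1+f(\zeta_1))$. By (A.1),
$$
\frac{\mathcal L\Upsilon}\Upsilon\le\begin{cases}a(c_1-D)+ca\sqrt D-\gamma,&v\le\delta/2,\\-aD+c(1+D^{3/4}),&v>\delta/2.\end{cases}
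$$
In the second case, (E.1) shows that $\Upsilon$ is bounded wherever $D$ is. For small $a$ we conclude that there are $b,\gamma_1>0$ with
$$
\mathcal L\Upsilon\le b-\gamma_1(1+D)\Upsilon\quad\text{on }\mathcal O. \tag{E.4}
$$

**Step 3: decay of the other residuals.** Put $\eta=\delta/b$. We can now fix $R$ large and $\epsilon$ small so that
$$
\mathcal E\le\delta+\tfrac12\eta\gamma_1(1+D)\Upsilon\quad\text{on }\mathcal O.
$$
Indeed $\mathcal E\le c(1+D)$, which suffices when $\Upsilon$ is large. On a sublevel set of $\Upsilon$, both $|X|$ and $1/v$ are bounded, so $\mathcal E\to0$ uniformly there as $R\to\infty$ and $\epsilon\to0$.

For $k\ge2$ and $0<s\le p$, let $F_k=e^{s\zeta_k}(1+s\eta\Upsilon)$. By (E.3) and (E.4), if $s$ is small,
$$
\mathcal LF_k\le se^{s\zeta_k}\big[\mathcal L\zeta_k+\eta\mathcal L\Upsilon+cs(1+D)\Upsilon\big]\le-\gamma F_k.
$$
Let $F=\sum_{k\ge2}F_k$. Then $e^{\gamma t}F(X_t)$, stopped on leaving $\mathcal O$, is a nonnegative supermartingale. With probability at least $3/4$ it never reaches $4F(X_0)$.

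**Step 4: the line barely moves.** Replacing $X$ by $X+SU$ changes $(\alpha_k,\beta_k)$ by the regression coefficients of $(I+S)r_k$ on $\mathbf 1$ and $\xi_1+Sr_1$. Hence $|r_k|$, and the drift and diffusion coefficients of $(\alpha_k,\beta_k)$, are bounded by
$$
c\,|r_k|\,(1+|X|)^3(1+v^{-1/2})\le cF^{1/s}.
$$

Stop the process when it leaves $\mathcal O$ or the supermartingale reaches $4F(X_0)$. Until then, these quantities are at most $cF(X_0)^{1/s}e^{-\gamma t/s}$.

Suppose that $F(X_0)$ and the initial $\alpha_k,\beta_k$ are small enough. By Doob's inequality, with probability at least $3/4$ the sum defining $\mathcal O$ stays below $1/2$ up to the stopping time. With probability at least $1/2$, the process is therefore never stopped. On that event $r_2,\dots,r_d$ decay exponentially, and so do all eigenvalues of $C_t$ except the largest.

These initial conditions form a nonempty open set, which is reached from every point with positive probability by Lemma B.1. Finally, if $\mu$ were an invariant probability measure on $\Omega$, Fatou's lemma would give
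$$\mathbb P_\mu\big(\sigma(X_t)\to0\big)\le\mu(\sigma<h)\qquad\text{for every }h>0.$$
The right side tends to zero with $h$, a contradiction. ∎
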